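# Keeping Jobs Whole: The Price of Indivisibility in Pipeline Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipeline Queues certify a flow control plan by an entropic risk recursion in which jobs can be divided, so that binomial variables have a fractional number of trials. We ask whether whole jobs can achieve what this recursion promises. Rounding each cohort independently cannot: with $q$ routing options, it can multiply the risk parameter by $q$, however many jobs there are. We give an online policy that coordinates decisions across cohorts and epochs, while each job follows the plan's probabilities exactly. For a fixed risk parameter and a fixed Euclidean range of one job's effect on the constraints, it exceeds each planned risk value by $O(\log N)$, where $N$ is the number of jobs. The bound does not depend on the number of cohorts or of decisions per job. For capacity, queue length and push constraints at all $T$ epochs, with a common risk scale $k\theta\ge16$, the excess is $O(\log^2T\,\log N/(k\theta))$ jobs, whatever the size of the network. For general time-indexed constraints, a factor $\log T$ is unavoidable. As in the original model, we assume independent services, bounded exogenous arrivals and preset pushes.

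*Key words*: Pipeline Queues, Entropic risk, Dependent rounding, Online discrepancy, Flow control

## 1. Introduction

Since Erlang, queueing models have counted jobs in integers, while much of the theory of their control treats jobs as a fluid. Passing between the two is usually harmless. Rounding a plan for $N$ jobs with independent coins disturbs it by about $\sqrt N$ jobs, which is invisible at the fluid scale. Matters change when the plan is meant to control fluctuations, because these are of the same order as the rounding noise.

### 1.1. Pipeline Queues and Divisible Jobs

The Pipeline Queue, or P-Queue, of Bandi and Loke (2018) builds on Jaillet et al. (2018). It records the number $x^{t,s}$ of jobs at a vertex that have delay $s$ at epoch $t$. We call such a group a *cohort*. At a server, the planner diverts a proportion $\alpha$ of each cohort, and each remaining job stays with probability $d$:

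$$x^{t,s}=\mathrm{Bin}\big(x^{t-1,s-1}(1-\alpha^{t-1,s-1}),\,d^{t,s}\big).$$

The constraints take the form

$$k\log\mathbb E\,e^{C_j/k}\le b_j,\qquad j=1,\dots,m. \tag{1}$$

Here $k$ is the risk parameter, and $C_j$ is a linear function of the state divided by a severity parameter $\theta$. The constraints are evaluated backwards in time through the identity

$$\mathbb E\,e^{a\,\mathrm{Bin}(x,d)}=(1-d+de^a)^x. \tag{2}$$

The exponent $x$ in (2) is generally not an integer. The model thus treats service as random, but treats routing as a noiseless division of every cohort.

#### A Motivating Example

One job arrives in each of $N$ epochs. With probability $d\in(0,1)$ it needs further treatment, and the plan then sends $1/q$ of it to each of $q\ge2$ queues. The constraints bound the final queue lengths. No cohort in the server has more than one member, so a large $N$ does not make any of these divisions more accurate. We show in §5 that a policy treating the jobs independently needs risk parameter at least $qk$ to meet the targets certified at $k$.

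Round-robin routing is the natural repair here, because all jobs are alike. In a general P-Queue they are not. Each decision has its own vector of effects on the constraints, and this vector depends on what has already happened to the job.

### 1.2. The Rounding Problem

We ask how closely an online policy for whole jobs can reproduce all the values computed from (2). Three lines of work are relevant.

**Regular Splitting and Dependent Rounding.** Tijdeman (1980) and Hajek (1985) divide a single stream as evenly as possible. Dependent rounding (Gandhi et al. 2006) preserves marginals and selected sums when the variables are known in advance.

**Weakly Coupled Decision Processes.** Fluid plans can be turned into policies for many independent agents (Goldsztajn and Avrachenkov 2024, Zhang et al. 2025). The criterion there is an expected reward, and an error that vanishes per agent suffices. We need a total error much smaller than the natural fluctuations.

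**Online Discrepancy.** This is the closest work. Alweiss et al. (2021) sign a sequence of bounded vectors online with logarithmic discrepancy. Kulkarni et al. (2024) make all prefix sums subgaussian with an absolute constant. Aden-Ali (2026) does so in linear time, and Halpern et al. (2025) allow a choice among several vectors.

These theorems require that the vectors do not depend on earlier choices; see also Altschuler and Tikhomirov (2026, Remark 2.8). Under unrestricted dependence, $n$ vectors can force discrepancy of order $\sqrt n$ (Spencer 1977). Our problem lies between these cases, since a job's later vectors depend on its own earlier decisions. One can run a separate balancing algorithm for first decisions, second decisions, and so on. The resulting bound grows with the number of decisions per job, which can be as large as the horizon.

### 1.3. Our Approach: A Clock for Each Job

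Each decision is made by a short random walk between the values of its two options. The walks draw their steps from a shared table of random vectors and write back to it, so that their effects nearly cancel. Each job reads the table from the top at its own pace.

The directions used in row $s$ are then determined before that row is read, even though they depend on earlier decisions. The total error is governed by the number of rows that the slowest job needs.

Several ingredients are known. Rounding by walking to an endpoint appears in Bansal (2010), Lovett and Meka (2015) and Abbasi-Zadeh et al. (2020). Writing a signed sum as the difference of two well-behaved auxiliary states is the idea of Liu et al. (2022). The update of a single row is akin to the online Gaussian and vector colorings of Chewi et al. (2021) and Bansal and Nikolov (2026, Chapter 10). Dyadic decompositions are used for online balancing by Bansal et al. (2020). To our knowledge, the individual clocks and their analysis under entropic risk are new.

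### 1.4. Contributions and Structure of Paper

1. ***Attainability***: Whole jobs match every planned value up to $O(\log N)$, for a fixed risk parameter and a fixed Euclidean range of each job's effect (Theorem 1).
2. ***Long Horizons***: For time-indexed constraints on which each job's effect has bounded variation and is at most $k/16$, the dependence on the horizon is polylogarithmic (Theorem 2).
3. ***Limits***: Independent rounding can incur an excess linear in $N$. For time-indexed constraints, every policy can be forced to incur an excess of order $(\log T)/k$ (Propositions 2 and 3).

We set up the model in §2 and prove the main results in §3. They are applied to P-Queues in §4, and lower bounds follow in §5. We discuss a consequence for online discrepancy in §6 and conclude in §7. Three lemmas are proved in Appendix A.

**Notation:** Logarithms are natural unless a base is shown. Exponentials and logarithms of vectors are taken coordinatewise. Running times count operations in exact real arithmetic.

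## 2. The Whole-Job Framework: Models and Formulations

### 2.1. Our Model

**Definition 1.** A *job system* consists of $N$ finite rooted trees, called *jobs*, with three kinds of nodes.

a) At a *chance node*, the job moves to child $w$ with probability $p(w)$, independently of everything else.

b) At a *decision node*, the planner chooses the child. A *plan* gives proportions $\alpha(w)\ge0$ that sum to one over the children.

c) A leaf $v$ carries a *load* $c(v)\in\mathbb R^m$.

The internal nodes of all trees have a fixed *calendar order* $\prec$, in which parents precede their children.

**Definition 2.** The *value* of a node is $z(v)=c(v)$ at a leaf, and otherwise

$$z(v)=\begin{cases}\sum_w\alpha(w)z(w)&\text{at a decision node},\\[2pt] k\log\sum_wp(w)e^{z(w)/k}&\text{at a chance node}.\end{cases} \tag{3}$$

The *planned value* $Z\in\mathbb R^m$ is the sum of the values of the roots.

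A *whole-job policy* goes through the nodes in calendar order. At each decision node that is reached, it chooses one child, using only past observations and its own randomness. Let $C$ be the sum of the loads at the leaves reached. The policy's *excess* is

$$\mathrm{ex}_j=k\log\mathbb E\,e^{C_j/k}-Z_j .$$

If $Z_j\le b_j$, Markov's inequality gives $\mathbb P[C_j>b_j+\mathrm{ex}_j+\phi]\le e^{-\phi/k}$. This is the P-Queue guarantee, shifted by the excess.

A policy is *faithful* if each job's path has the law obtained by using the proportions $\alpha$ as probabilities. A faithful policy reproduces the expectation of every cost that is additive over jobs.

A decision with several children can be split into consecutive binary decisions without changing $Z$. We therefore assume that all decisions are binary.

### 2.2. Correspondence with P-Queues

In a P-Queue, servers are fed by arrivals or by preset pushes. A queue's content is its initial content plus its inflow, minus the pushes out of it. We introduce one job for each initial unit, each arrival and each pushed unit. Its tree follows that unit until it leaves the network or enters a queue.

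The load of a pushed unit includes its subtraction from the source queue. A non-integer push $p$ gives $\lfloor p\rfloor$ jobs, plus one whose first decision is whether to occur at all, with proportion $p-\lfloor p\rfloor$. Every linear function of the state is then a sum of loads.

Applying (2) backwards to the joint state, one epoch at a time, gives exactly (3). For example, take the capacity constraint in Lemma 4 of Bandi and Loke (2018), with their auxiliary inequalities tight. The value of a job in cohort $(t-1,s-1)$ is their $k\xi^{t,s}/\beta^{t-1,s-1}$.

**Remark 1.** For queues fed by servers, Bandi and Loke evaluate the inflows of different epochs separately and add the results. Recursion (3) retains the dependence between those inflows, and our results refer to (3). We keep their convention that pushes are always subtracted, with nonnegativity of the queue imposed as one of the constraints (1).

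## 3. Whole-Job Policies with Logarithmic Excess

### 3.1. Main Results

Let $\Delta_{ij}$ be the difference between the largest and smallest $j$th load of job $i$. Put

$$\delta=\max_{i,j}\Delta_{ij},\qquad \Delta^2=\max_i\sum_j\Delta_{ij}^2,$$

and assume $\delta>0$.

**Theorem 1.** *For every job system, plan and $k>0$, there is a faithful whole-job policy such that, for all $j$,*

$$0\le\mathrm{ex}_j\le\frac{40\Delta^2}{k}\Big(1+\frac\delta k\Big)\Big(\log(1+N)+\frac\delta k\Big).$$

*Its running time is polynomial in the size of the system, $e^{\delta/k}$ and $k/\delta$.*

When constraints are imposed at every epoch, $\Delta^2$ can be proportional to the horizon. The next result avoids this. Suppose the constraints are indexed by pairs $(\ell,t)$, where $\ell$ labels a family and $t=1,\dots,T$. With $c_{\ell,0}=0$, define

$$\nu^2=\max_{\text{leaves }v}\ \sum_\ell\Big(\sum_{t=1}^T|c_{\ell,t}(v)-c_{\ell,t-1}(v)|\Big)^2,\qquad \Lambda=1+\lfloor\log_2T\rfloor .$$

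**Theorem 2.** *Suppose every coordinate of every load has absolute value at most $k/16$. There is a faithful whole-job policy such that, for all $(\ell,t)$,*

$$0\le\mathrm{ex}_{\ell,t}\le\frac{110\,\nu^2\Lambda^2\log(1+N)}{k}.$$

*Its running time is polynomial in the size of the system and $k/\delta$.*

Both theorems follow from one proposition. Dividing all loads by $k$, we take $k=1$ for the rest of §3 and in Appendix A.

**Proposition 1.** *Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^m$ with $|y_j|\le\|y\|$ for all $j$ and $y$. Let $H>0$, let $\delta\le\sqrt{8H}$ be an upper bound on all $\Delta_{ij}$, and let $n\ge1$ bound the total number of decisions in a run. Suppose each job $i$ has a $C^2$ function $F_i\ge0$, defined on a box containing its loads, such that:*

*(a) the second derivative of $F_i$ in any direction $u$ is at least $\|u\|^2$;*

*(b) if the job has chance nodes, then $x\mapsto F_i(\log x)$ is convex;*

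*(c) $F_i\le H$ at each of its loads.*

*Then the policy of §3.2 is faithful, and*

$$0\le\mathrm{ex}_j\le80H(1+\delta)\big(\log(1+N)+\delta\big)\quad\text{for all }j.$$

### 3.2. The Exchange Policy

Inner products and distances below refer to $\|\cdot\|$. Set

$$\lambda=\frac1{25H(1+\delta)},\qquad L=\frac{\log(1+N)+\delta}{\lambda},\qquad r=\min\Big\{\frac12,\frac{H}{3ne^\delta}\Big\},$$

$$h=\frac{r}{10N\sqrt{2(m+N)}},\qquad S=\lceil L/h^2\rceil .$$

For $s=1,\dots,S$, draw a shared vector $B_s\in\mathbb R^m$ and private numbers $W_{1,s},\dots,W_{N,s}$. These numbers, and the coordinates of $B_s$ in an orthonormal basis, are independent and uniform on $\{-h,h\}$. Each job has a *clock*, initially zero, which is never reset.

When job $i$ reaches a decision node $v$ with children $v_0,v_1$, proceed as follows.

1. Set its *position* to $y=z(v)$. This point lies on the segment from $z(v_0)$ to $z(v_1)$. Let $u$ be a unit vector along the segment.
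2. While the job's clock is below $S$ and $y$ is farther than $r$ from both endpoints, advance the clock by one, to $s$ say, and update
$$x=\langle u,B_s\rangle-W_{i,s},\qquad y\leftarrow y+xu,\qquad B_s\leftarrow B_s-xu. \tag{4}$$
3. Choose a child with a fresh coin, so that the child's value has mean $y$.

If $z(v_0)=z(v_1)$, simply use the probabilities $\alpha$. Lemma 1 below shows that $|x|\le r$, so the walk stays on the segment.

The policy is online. Each job takes at most $S$ steps in total, and $S$ is polynomial in $N,m,n,e^\delta,H$ and $1/H$.

### 3.3. Proof of Proposition 1

We first rearrange the computation by rows of the table. We then bound the fluctuation within one row, and finally control the jobs that have not finished by row $S$.

#### Rearranging the Computation

Fix all random inputs, including one for each coin and each chance node. Suppose job $i$ takes its $s$th step at node $v$. That step equals

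$$\Big\langle u,\ B_s-\sum x'u'\Big\rangle-W_{i,s}, \tag{5}$$

where $B_s$ is the vector as originally drawn. The sum is over the $s$th steps that other jobs take at nodes preceding $v$.

Call a job *active* if its position is on a decision segment, farther than $r$ from both ends. To *settle* a job is to carry out its coins and chance moves until it is active or at a leaf. Consider the following *round order*:

- Settle all jobs.
- For $s=1,\dots,S$, let every active job take its $s$th step, in the calendar order of the jobs' current nodes. Then settle all jobs again.
- Finish the remaining jobs with coins and chance moves.

The steps of this computation also satisfy (5). By induction along $\prec$, the two computations produce the same steps and the same paths. We analyze the round order. In it, the active jobs, their directions and their order are known before the inputs of round $s$ are examined.

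**Lemma 1.** *Condition on the past before a round. Let $x_i$ and $u_i$ be the steps and directions of the active jobs. Then*

$$\mathbb Ex_i=0,\qquad \mathbb Ex_i^2=2h^2,\qquad |x_i|\le\frac r{10N}.$$

*For every $\eta\in\mathbb R^m$ and all real numbers $a_i$,*

$$\mathbb E\Big(\sum_i\big(\langle\eta,u_i\rangle+a_i\big)x_i\Big)^2\le4h^2\Big(\|\eta\|^2+\sum_ia_i^2\Big). \tag{6}$$

*Proof of Lemma 1.* Let $\omega=(B_s,W_{1,s},\dots,W_{N,s})$. It has mean zero, covariance $h^2I$ and length $h\sqrt{m+N}$.

Supplement (4) with $W_{i,s}\leftarrow W_{i,s}+x_i$. This has no effect on the policy, since that entry is never read again. The update now exchanges $\langle u_i,B_s\rangle$ with $W_{i,s}$, and is therefore an orthogonal map.

Each $x_i$ is the inner product of an orthogonal image of $\omega$ with a vector of length $\sqrt2$. This proves the first three claims.

Let $O$ be the composition of all exchanges in the round, and put $a_i=0$ for inactive jobs. The sum in (6) equals $\langle(\eta,-a),(I-O)\omega\rangle$. Since $I-O$ has operator norm at most 2, (6) follows. □

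Write $Y_i$ for the position of job $i$. When the job is not walking, $Y_i$ is the value of its current node.

Steps and coins preserve the conditional mean of $Y_i$. Each decision therefore selects its children with probabilities $\alpha$, given the past in round order, and the policy is faithful. Chance moves preserve the conditional mean of $e^{Y_{ij}}$. Hence $\exp(\sum_iY_{ij})$ is a submartingale, and $\mathrm{ex}_j\ge0$.

#### Controlling the Unfinished Jobs

Fix $j$, and let $\bar c_{ij}$ be the largest $j$th load of job $i$. Define

$$U_i(y)=\log\Big(2-\frac{F_i(y)}H\Big)+\bar c_{ij}-y_j+1+\delta .$$

Lemma 2 shows that $1+\delta\le U_i\le2(1+\delta)$ at every possible position. For a set $A$ of jobs, let

$$\Phi_A=\exp\Big(\sum_iY_{ij}\Big)\prod_{i\in A}U_i(Y_i)^{1/4}.$$

By Lemma 3, the conditional mean of $\Phi_A$ is multiplied by at most

- $1$ at a chance move;
- $e^{H/n}$ at a coin tossed during settling;
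- $\exp\big(h^2(3-\lambda|A|)\big)$ during the steps of a round in which all jobs of $A$ are active.

There are at most $n$ coins. A job that is active after round $S$ was active in every round. Stop the process if a job in $A$ reaches a leaf, and apply the three bounds successively. Writing $Y_i^*$ for the positions after round $S$ and its settling, we obtain

$$\mathbb E\Big[e^{\sum_iY^*_{ij}}\,\mathbf 1\{\text{all jobs of }A\text{ are still active}\}\Big]\le e^{Z_j+H+3h^2S}\big(2^{1/4}e^{-\lambda L}\big)^{|A|}. \tag{7}$$

From this point on, the jobs move independently. The final $j$th load of an active job lies in an interval of length $\delta$ containing $Y^*_{ij}$. Its mean is at most $Y^*_{ij}$, by Jensen's inequality in (3).

Hoeffding's (1963) lemma states that $\mathbb Ee^X\le e^{\mathbb EX+\delta^2/8}$ when $X$ has range at most $\delta$. The exponential of the final load therefore has mean at most $e^{Y^*_{ij}+\gamma}$, where $\gamma=\min\{\delta,\delta^2/8\}$.

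If $\mathcal A$ is the set of jobs still active, then

$$e^{\gamma|\mathcal A|}=\sum_{A\subseteq\mathcal A}(e^\gamma-1)^{|A|}.$$

Summing (7) with these weights gives

$$\mathbb E\,e^{C_j-Z_j}\le e^{H+3h^2S}\Big(1+2^{1/4}(e^\gamma-1)e^{-\lambda L}\Big)^N .$$

Now $e^\gamma-1\le\gamma e^\gamma\le He^\delta$ and $e^{-\lambda L}=e^{-\delta}/(1+N)$. The last factor is thus at most $e^{1.2H}$. Also $h^2S\le L+h^2$ and $h^2\le r^2/100\le H/100$. Hence

$$\mathrm{ex}_j\le3L+3H\le80H(1+\delta)\big(\log(1+N)+\delta\big),$$

where the last step uses $3\le5\log2$. □

### 3.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Use the standard norm. On the smallest box containing the loads of job $i$, let

$$F_i(y)=\tfrac12\sum_j(\bar c_{ij}-y_j)^2,\qquad H=\Delta^2/2 .$$

Conditions (a) and (c) hold, and $\delta^2\le2H$. The function $\bar c_{ij}-\log x_j$ is nonnegative and convex on the relevant interval, so its square is convex. This gives (b). Apply Proposition 1 and restore $k$. The running time follows from $\delta^2/2\le H\le m\delta^2/2$. □

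*Proof of Theorem 2.* Let $\mathcal D$ be the set of intervals $(t,t']\subseteq(0,T]$ whose length is a power of two dividing $t$. There are $\Lambda$ possible lengths. With $y_{\ell,0}=0$, define

$$\|y\|^2=\Lambda\sum_\ell\sum_{(t,t']\in\mathcal D}(y_{\ell,t'}-y_{\ell,t})^2 .$$

Each $(0,t]$ is a disjoint union of at most $\Lambda$ members of $\mathcal D$. The Cauchy–Schwarz inequality gives $|y_{\ell,t}|\le\|y\|$.

On the box $[-1/16,1/16]^m$, use for every job the function

$$F(y)=\Lambda\sum_\ell\sum_{(t,t']\in\mathcal D}f(y_{\ell,t'},y_{\ell,t}),\qquad f(a,b)=(a-b)^2(1+4a^2).$$

Lemma 4 gives (a) and (b). Intervals of the same length are disjoint, so (c) holds with $H=\frac{65}{64}\Lambda^2\nu^2$.

We have $\delta\le1/8$ and $\delta\le2\nu\le\sqrt{8H}$. Proposition 1 applies, and its bound is at most

$$80\cdot\tfrac{65}{64}\cdot\tfrac98\Big(1+\frac1{8\log2}\Big)\Lambda^2\nu^2\log(1+N)\le110\,\Lambda^2\nu^2\log(1+N).$$

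The running time follows from $\delta/2\le\nu\le m/8$. □

## 4. Consequences for P-Queues

### 4.1. General Arrivals

Suppose the arrival counts are bounded and independent of the service outcomes. Set the policy's parameters using the list of all jobs that could arrive, and let $N$ be its length. The policy needs no other information about future arrivals.

Both theorems then hold conditionally on the arrival counts. Averaging gives the same bounds with $Z_j$ replaced by $k\log\mathbb E\,e^{Z_j/k}$. This produces the moment generating functions of the arrivals that appear in the P-Queue formulation. Below, $Z_j$ includes this averaging.

### 4.2. Capacity, Queue Length and Push Constraints

**Corollary 1.** *Consider a P-Queue as in §2.2 and §4.1, with delays not truncated within the horizon. Impose capacity, queue length and push constraints at every vertex and epoch, with a common $\theta$ and with $k\theta\ge16$. If a plan satisfies them as evaluated by (3), then a faithful whole-job policy satisfies them with each limit relaxed by*

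$$\frac{1100\,\Lambda^2\log(1+N)}{k\theta}\ \text{ jobs}.$$

*Proof of Corollary 1.* Take one family for each server's occupancy and one for each queue's length. Group the push constraints by queue and epoch of entry, padding these families where necessary. All loads have absolute value at most $1/\theta$.

Measure variation in units of $1/\theta$. A job has variation at most 2 in one occupancy family. It has total variation at most 2 in the queue length families, and variation at most 1 in each of two push families. Hence $\nu^2\le10/\theta^2$. Apply Theorem 2 and multiply by $\theta$. □

The size of the network enters only through $\log(1+N)$. If $k\theta$ is of order $\sqrt N$ and $T$ is polynomial in $N$, the relaxation tends to zero.

### 4.3. Preserving the Risk Parameter

One may instead keep the targets and raise $k$. Write $Z_j(k)$ for the planned value at risk parameter $k$.

**Corollary 2.** *Suppose $Z_j(k)\le b_j$ for all $j$. Let $\Gamma$ be the upper bound of Theorem 1 at $k$, or that of Theorem 2 when it applies. Put $\Pi=\min_j\,(b_j-Z_j(2k))$. If $\Gamma\le\Pi$, then a faithful whole-job policy satisfies (1) with the original targets at risk parameter $(1+\Gamma/\Pi)k$.*

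*Proof of Corollary 2.* The map $(y,k)\mapsto k\log\sum_wp(w)e^{y_w/k}$ is jointly convex, and nondecreasing in $y$. Induction in (3) shows that $Z_j(k)$ is convex in $k$. With $\epsilon=\Gamma/\Pi$,

$$Z_j((1+\epsilon)k)\le(1-\epsilon)Z_j(k)+\epsilon Z_j(2k)\le b_j-\Gamma .$$

The bounds of both theorems decrease in $k$, so the excess at $(1+\epsilon)k$ is at most $\Gamma$. □

Suppose a fixed system with $\Pi>0$ is replicated independently, with its targets scaled accordingly. Then $\Pi$ grows linearly, and the risk parameter is preserved up to a factor $1+O((\log N)/N)$.

## 5. Lower Bounds

We first return to the example of §1.1. Let $\rho(k)=k\log(1-d+de^{1/k})$, which is strictly decreasing in $k$. The planned value of each queue length is $Z_j=N\rho(qk)/q$.

**Proposition 2.** *In this example, consider any policy under which different jobs have independent paths. Then*

$$\max_j\mathrm{ex}_j\ge\frac Nq\big(\rho(k)-\rho(qk)\big).$$

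*If the policy meets all targets $b_j=Z_j$ at risk parameter $k'$, then $k'\ge qk$.*

*Proof of Proposition 2.* Job $i$ joins queue $j$ with probability $d\pi_{ij}$, where $\sum_j\pi_{ij}=1$. Since $\prod_j(1+a_j)\ge1+\sum_ja_j$ for nonnegative $a_j$,

$$\sum_jk'\log\mathbb E\,e^{C_j/k'}=\sum_ik'\log\prod_j\big(1+d\pi_{ij}(e^{1/k'}-1)\big)\ge N\rho(k').$$

Some queue therefore has risk value at least $N\rho(k')/q$. Both claims follow. □

This covers every rule that handles cohorts independently, including biased and deterministic rules. The next bound holds for all policies. It uses the orthogonal function method of Roth (1954).

**Proposition 3.** *Let $T\ge2$ be a power of two and let $k\ge1$. There is a system with one family of constraints, $N=T-1$, loads bounded by 1 and $\nu\le4$, in which every whole-job policy has*

$$\max_t\mathrm{ex}_t\ge\frac{\log_2T}{3k}.$$

*Proof of Proposition 3.* For each $I\in\mathcal D$ of length at least 2, let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Take one job for each such $I$, split evenly between the loads $\chi_I$ and $-\chi_I$. Then $Z=0$.

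Whatever signs are chosen, the value of $C_t$ at a uniformly random $t$ is a sum of $\log_2T$ independent fair signs. Thus

$$\frac1T\sum_t\mathbb E\,e^{C_t/k}=\cosh(1/k)^{\log_2T}.$$

Finally, $\log\cosh x\ge x^2/3$ for $0\le x\le1$. □

Taking $T=2$ also shows that, for $k\ge\delta$, Theorem 1 is optimal up to a constant times $\log(1+N)$.

## 6. Discussions

The exchange policy needs only the two options currently on offer. It therefore extends the logarithmic discrepancy bound of Alweiss et al. (2021) to a class of adaptive inputs.

**Corollary 3.** *Let $n$ vectors in $\mathbb R^m$ arrive in a fixed order, each belonging to one of $N$ threads. Each vector is a fixed function, unknown to the algorithm, of the earlier signs in its own thread. Suppose that, for all choices of signs, the signed partial sums within each thread lie in the Euclidean unit ball. Given $n$ and $N$, signs can be chosen online so that, with probability at least $1-\epsilon$, every prefix of the whole sequence has a signed sum with $\ell_\infty$ norm at most*

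$$80\big(1+\log(1+N)\big)+2\log(2mn/\epsilon).$$

*Proof of Corollary 3.* Treat each thread as a job with even splits and no chance nodes. Its load is $(y,-y)/2\in\mathbb R^{2m}$, where $y$ is its signed sum. Proposition 1 applies with the standard norm, $F_i=\|\cdot\|^2/2$, $H=1/4$ and $\delta=1$.

Cutting the trees at a prefix does not change the policy's earlier choices. Each prefix therefore has excess at most $40(1+\log(1+N))$ in each coordinate. Markov's inequality and a union bound over the $2mn$ coordinates and prefixes finish the proof. □

Threads of length one give the oblivious setting, where the bounds of Kulkarni et al. (2024) and Aden-Ali (2026) are sharper. The gain here is that threads can be arbitrarily long and arbitrarily interleaved.

We do not know whether the factor $\log(1+N)$ in Theorem 1 is necessary. For time-indexed constraints, the worst-case order lies between $\log T$ and $\log^2T\log N$. We have not optimized the constants or the running time, and both are large. Our benchmark is the given plan; we make no comparison with the best fully adaptive policy.

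## 7. Conclusions

The fractional binomial values of a P-Queue can be approached by whole jobs, with only logarithmic dependence on the population. Cohorts need not be large, but their decisions must be coordinated. Letting each job read a shared source of randomness at its own pace provides this coordination without altering the law of any single job.

## A. Lemmas Used in Section 3

In Lemmas 2 and 3, the hypotheses of Proposition 1 hold and $j$ is fixed. Primes denote derivatives along a decision segment, parametrized at unit speed.

**Lemma 2.** *At every possible position, $1+\delta\le U_i\le2(1+\delta)$. Along each decision segment, $U_i''\le-1/(2H)$. At each chance node $v$ of job $i$,*

$$\sum_wp(w)e^{z_j(w)}U_i(z(w))^{1/4}\le e^{z_j(v)}U_i(z(v))^{1/4}. \tag{8}$$

*Proof of Lemma 2.* Both averages in (3) stay in the smallest box containing the job's loads. At a decision node, (a) bounds $F_i$ on the segment by its larger endpoint value. At a chance node, $e^{z(v)}=\sum_wp(w)e^{z(w)}$, so (b) gives

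$$F_i(z(v))\le\sum_wp(w)F_i(z(w)). \tag{9}$$

Induction from the leaves shows that $F_i\le H$ at every position. Thus $\psi=2-F_i/H$ lies in $[1,2]$. Together with $0\le\bar c_{ij}-y_j\le\delta$, this gives the bounds on $U_i$. Moreover,

$$U_i''=(\log\psi)''\le\psi''/\psi\le-1/(2H).$$

For (8), let $\tilde p(w)=p(w)e^{z_j(w)-z_j(v)}$. By (3), this is a probability distribution. Jensen's inequality and (9) give

$$\sum_w\tilde p(w)\big[\log\psi(z(w))-z_j(w)\big]\le\log\sum_wp(w)\psi(z(w))-z_j(v)\le\log\psi(z(v))-z_j(v).$$

Hence $\sum_w\tilde p(w)U_i(z(w))\le U_i(z(v))$. Concavity of the fourth root yields (8). □

**Lemma 3.** *The conditional mean of $\Phi_A$ is multiplied by at most (i) $1$ at a chance move, (ii) $e^{H/n}$ at a coin tossed during settling, and (iii) $\exp(h^2(3-\lambda|A|))$ during the steps of a round in which all jobs of $A$ are active.*

*Proof of Lemma 3.* Claim (i) follows from (8) for a job in $A$, and from (3) for any other job.

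For (ii), the coin moves a position $y$ to an endpoint $y^+$ with mean $y$. One endpoint is within $r$ of $y$, so $\mathbb E\|y^+-y\|\le2r$.

Let $R=(U_i(y^+)/U_i(y))^{1/4}$ if $i\in A$, and let $R=1$ otherwise. By Lemma 2, $R\le3/2$ and $\mathbb ER\le1$. Since $|y_j^+-y_j|\le\delta$,

$$\mathbb E\big[Re^{y_j^+-y_j}\big]\le1+\tfrac32e^\delta\,\mathbb E|y_j^+-y_j|\le1+3e^\delta r\le e^{H/n}.$$

For (iii), we use the following inequalities, valid for $|a|\le1/10$ and $0\le b\le1/10$:

$$\log(1+a)\le a-\tfrac25a^2,\qquad e^a\le1+a+\tfrac35a^2,\qquad e^a(1-e^{-b})\ge\tfrac45b. \tag{10}$$

For $i\in A$, put $g_i=U_i'(Y_i)/U_i(Y_i)$. The function $U_i$ is positive and concave for a distance $r$ on either side of $Y_i$. Hence $|g_i|\le1/r$, and Lemma 1 gives $|g_ix_i|\le1/10$.

With $\mu=1/(8H(1+\delta))$, Lemma 2 gives

$$\frac{U_i(Y_i+x_iu_i)}{U_i(Y_i)}\le1+g_ix_i-\mu x_i^2 .$$

The logarithm of the right side is at most

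$$\log(1+g_ix_i)-\frac{\mu x_i^2}{1+g_ix_i}\le g_ix_i-\tfrac25(g_i^2+2\mu)x_i^2 .$$

Choose $\eta$ with $\langle\eta,y\rangle=y_j$ for all $y$, so that $\|\eta\|\le1$. The steps multiply $\Phi_A$ by at most $e^{X-Q}$, where

$$X=\sum_{i\text{ active}}\langle\eta,u_i\rangle x_i+\frac14\sum_{i\in A}g_ix_i,\qquad Q=\frac1{10}\sum_{i\in A}(g_i^2+2\mu)x_i^2 .$$

We have $|x_i|\le r/(10N)$ and $r\le1/2$. Also $r^2\le H$, so $2\mu\le1/r^2$. It follows that $|X|\le1/10$ and $0\le Q\le1/10$. By (10),

$$e^{X-Q}=e^X-e^X(1-e^{-Q})\le1+X+\tfrac35X^2-\tfrac45Q .$$

Taking expectations and using Lemma 1,

$$\mathbb E\,e^{X-Q}\le1+\frac{12h^2}5\Big(1+\frac1{16}\sum_{i\in A}g_i^2\Big)-\frac{4h^2}{25}\sum_{i\in A}(g_i^2+2\mu)\le1+h^2(3-\lambda|A|).$$

The last step uses $3/20\le4/25$ and $8\mu/25=\lambda$. This proves (iii). □

**Lemma 4.** *Let $f(a,b)=(a-b)^2(1+4a^2)$ on $[-1/16,1/16]^2$. Its second derivative in direction $(\xi,\zeta)$ is at least $(\xi-\zeta)^2$. Moreover, $(x,y)\mapsto f(\log x,\log y)$ is convex.*

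*Proof of Lemma 4.* Write $\varphi=1+4a^2$, $\sigma=a-b$, $P=\xi-\zeta$ and $V=\sigma\xi$. Then $1\le\varphi\le65/64$, $|8a|\le1/2$ and $|\sigma|\le1/8$. The second derivative is

$$D=2\varphi P^2+32aPV+8V^2\ \ge\ 2P^2-2|PV|+8V^2\ \ge\ P^2 .$$

At $(x,y)=(e^a,e^b)$, the second derivative of $f(\log x,\log y)$ in direction $(x\xi,y\zeta)$ is $D-f_a\xi^2-f_b\zeta^2$. Direct calculation gives

$$f_a\xi^2+f_b\zeta^2=8aV^2+4\varphi PV-2\sigma\varphi P^2 .$$

That second derivative therefore equals

$$2\varphi(1+\sigma)P^2+4(8a-\varphi)PV+(8-8a)V^2\ \ge\ \tfrac74P^2-7|PV|+7V^2=7\big(\tfrac12|P|-|V|\big)^2\ \ge\ 0.$$

This completes the proof. □
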